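\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\operatorname{Id}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
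\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{Convergence of the Iterates of the Riemannian Penalty\\ Subgradient Method for Tame Bilevel Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebner, Lorenz and Staudigl compute data-aware frame decompositions by a subgradient method with growing penalty on the Stiefel manifold. They prove that a subsequence of the iterates has a limit which, under smoothness and constant-rank conditions, is stationary for both levels of the underlying bilevel problem. We prove that the whole sequence converges when the two objectives are tame, for instance semialgebraic or real analytic. This holds from every starting point, without a constraint qualification, for step sizes of order $k^{-a}$ and penalties proportional to $k^p$ with $1/2<a\le1$ and $0<p<a$. The range contains all schedules of the earlier theorem, and for these the earlier best-iterate rate holds at every iterate. The limit is stationary for the lower level, and stationary for the upper level on its stratum of the lower-level stationary set. An example shows that the stratum cannot in general be replaced by the whole set. For the frame problem it can, if the limit is an exact decomposition and an explicit condition on the singular values holds.
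\end{abstract}

\section{Introduction}

This paper concerns the long-run behavior of a first-order method for the following problem on the Stiefel manifold $\St=\St(K,R)=\{\UU\in\R^{K\times R}\mid\UU^\top\UU=\Id\}$.

\begin{problem}\label{prob}
Let $\mathcal U$ be an open, convex and bounded neighborhood of $\St$. Let $\phi\colon\mathcal U\to\R$ be convex, and let $\Psi\colon\mathcal U\to\R$ have a Lipschitz continuous gradient. Minimize $\phi$ over $\argmin_{\St}\Psi$.
\end{problem}

Ebner, Lorenz and Staudigl \cite{ELS} proposed the \emph{Riemannian penalty subgradient method}
\begin{equation}\label{eq:iter}
\UU^{k+1}=\proj_{\St}(\UU^k-\gamma_kv_k),\qquad v_k\in\partial_{\St}\phi(\UU^k)+\beta_k\nabla_{\St}\Psi(\UU^k),
\end{equation}
which we index by $k\ge1$. Their main result \cite[Theorem 4.12]{ELS} takes $\beta_k=\beta_1k^p$ and $\gamma_k=\tilde\gamma/(\beta_k\sqrt k)$ with $0<p<1/4$. It provides a subsequence that converges to a point of
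\[
N_\Psi=\{\UU\in\St\mid\nabla_{\St}\Psi(\UU)=0\}.
\]
This point is stationary for $\phi$ on $N_\Psi$ if $\Psi$ is $C^2$, $N_\Psi$ is locally a smooth manifold, and a constant-rank condition holds along the subsequence. The theorem leaves open what the other iterates do, and what survives without the rank condition. We address both questions for tame objectives (Section~\ref{sec:tame}) and for all schedules
\begin{equation}\label{eq:schedule}
\beta_k=\beta_1k^p,\qquad\gamma_k\asymp k^{-a},\qquad\beta_1>0,\quad\tfrac12<a\le1,\quad0<p<a.
\end{equation}
The schedules above are the case $a=1/2+p$, $p<1/4$.

\subsection{Application}

Let $\Sigma=\diag(\sigma_1,\dots,\sigma_R)$ and $\bD=\diag(d_1,\dots,d_K)$ have positive, nonincreasing diagonals, and let $\mathbf X\in\R^{R\times S}$ be a data matrix. In \cite{ELS}, the search for a tight diagonal frame decomposition that sparsifies the data is reduced to Problem~\ref{prob} with
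\begin{equation}\label{eq:DFD}
\phi(\UU)=\norm{\UU\mathbf X}_1,\qquad\Psi(\UU)=\norm{\Sigma^{-1}\UU^\top\bD^2\UU\Sigma^{-1}-\Id}_F^2 .
\end{equation}
The zeros of $\Psi$ are the exact decompositions. Both functions are semialgebraic, hence tame. The frame used for reconstruction in \cite{ELS} is the last iterate, about which a subsequence theorem says nothing.

\subsection{Main contributions}

Assume that $\phi$ and $\Psi$ are tame and that \eqref{eq:schedule} holds. Our main result is Theorem~\ref{thm:main}.

First, the whole sequence $(\UU^k)$ converges to a point $\UU^*\in N_\Psi$. The algorithm is unchanged, and we impose no rank condition, error bound or smoothness of $N_\Psi$.

Second, the stationarity measure of \cite{ELS} is $O(k^{(a+p-1)/2})$ at every iterate. For their schedules this is $O(k^{p-1/4})$, the rate that \cite[Corollary 4.8]{ELS} gives for the best of the first $k$ iterates.

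Third, $N_\Psi$ has a finite partition into manifolds, depending only on $\Psi$, such that $\UU^*$ is stationary for $\phi$ on the manifold that contains it. Outside a nowhere dense subset of $N_\Psi$ this is stationarity on $N_\Psi$ itself. Example~\ref{ex} shows that the exceptional set cannot be removed, even where $N_\Psi$ is smooth. For \eqref{eq:DFD} and limits with $\Psi(\UU^*)=0$, Corollary~\ref{cor:DFD} replaces the rank condition by a condition on $\Sigma$ and $\bD$ that can be checked in advance.

Tameness is an assumption that \cite{ELS} does not make. Some restriction of this kind is to be expected, since bounded gradient trajectories of $C^\infty$ functions need not converge \cite{AMA}.

\subsection{Related work}

The analysis in \cite{ELS} builds on the Moreau envelope technique of \cite{DD,Li}. For smooth nonconvex simple bilevel problems, \cite{Cao,Cortild} bound the work needed to find an approximately stationary point. For a fixed nonsmooth tame objective, Lai and Song \cite{LS} proved that bounded subgradient sequences converge when the steps are of order $1/k$; see also Chzhen and Schechtman \cite{CS}. Xu, Li and Pong \cite{XLP} and Tao \cite{Tao} use Kurdyka--\L{}ojasiewicz arguments to obtain sequential convergence of penalty or variable smoothing methods. In \eqref{eq:iter} three difficulties occur together: the steps are explicit subgradient steps, they may be almost as long as $k^{-1/2}$, and the objective moves with unbounded curvature.

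Several ideas in our proof are classical. The final length estimate is that of \L{}ojasiewicz and Kurdyka \cite{Kur}, with a small power added to the energy as in \cite{KMP}. Differentiating a definable selection of worst points is also an idea of \cite{Kur}; it was applied to moving sets in \cite{DaDr}. Lipschitz vector fields tangent to a singular set underlie Mostowski's stratifications \cite{Mos}, which are used in \cite{LS}. We build such fields on the iterates alone, by the finiteness principle of Fefferman and Shvartsman \cite{FS}, and sum them against the steps by a dyadic form of Young's estimate \cite{Young}.

\section{Preliminaries}

Norms are Euclidean or Frobenius norms. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{Stiefel manifold}

The Riemannian gradient $\nabla_{\St}$ and subdifferential $\partial_{\St}$ are the projections of the Euclidean ones onto the tangent space. We call $\UU$ \emph{stationary for $\phi$ on a submanifold} $\mathcal M\subset\St$ if some element of $\partial_{\St}\phi(\UU)$ is orthogonal to $T_{\UU}\mathcal M$. Let $L$ bound the subgradients of $\phi$ on the convex hull of $\St$, and put $\Omega_s=\phi+\beta_1s^p\Psi$ for real $s\ge1$. By \cite[Theorem 1 and Lemma 1]{Li}, there is $L_0>0$ such that
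\begin{align}
\Omega_k(\bV)&\ge\Omega_k(\UU)+\inner{v}{\bV-\UU}-\tfrac12L_0\beta_k\norm{\bV-\UU}^2,\label{eq:subgrad}\\
\norm{\proj_{\St}(\UU+\xi)-\bV}&\le\norm{\UU+\xi-\bV}\label{eq:nonexp}
\end{align}
for all $k$, $\UU,\bV\in\St$, $v\in\partial_{\St}\Omega_k(\UU)$ and $\xi\in T_{\UU}\St$. Moreover,
\begin{equation}\label{eq:retr}
\proj_{\St}(\UU+\xi)=(\UU+\xi)(\Id+\xi^\top\xi)^{-1/2}=\UU+\xi+O(\norm\xi^2).
\end{equation}

\subsection{Tame sets and functions}\label{sec:tame}

We call a set or map \emph{tame} if it is definable in $\R_{\mathrm{an}}^{\R}$, the real field with restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded \cite{Miller}. We call $\phi$ and $\Psi$ tame if their restrictions to some neighborhood of $\St$ are. This includes semialgebraic and real analytic functions.

We use the standard facts of \cite{vdDM}: tame sets are closed under first-order definitions, they have $C^1$ cell decompositions, the members of a tame family have a bounded number of components, and choices can be made tamely in all parameters. A tame function $h$ on a half-line is eventually $C^1$ and monotone. It either vanishes eventually or is asymptotic to a nonzero multiple of a real power. Consequently, as $s\to\infty$,
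\begin{equation}\label{eq:germ}
sh'(s)=O(|h(s)|),\qquad\text{and}\qquad sh'(s)=O(s^{-\delta})\ \text{ for some $\delta>0$ if $h$ is bounded.}
\end{equation}

\begin{lemma}\label{lem:log}
Let $(h_b)_b$ be a tame family of real functions on subsets of $\R$. There is $C$ such that, for all $b$ and $\Lambda>0$, we have $\int|h_b'|\le C\sup|h_b|$, and the set $\{|h_b'|>\Lambda|h_b|\}$ has measure at most $C/\Lambda$.
\end{lemma}

\begin{proof}
The first bound holds because the number of intervals of monotonicity is bounded. Up to finitely many points, the set in the second claim consists of a bounded number of intervals on which $|h_b'|>\Lambda|h_b|>0$. If the claim failed, we could choose, tamely in $m>0$, parameters $b,\Lambda$ and such an interval $[u,u']$ with $\Lambda(u'-u)\ge m$. The larger of $|h_b(u')/h_b(u)|$ and its reciprocal would be a tame function of $m$ that is at least $e^m$. This contradicts polynomial boundedness.
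\end{proof}

We also use the following three results.

\begin{theorem}[Marker--Steinhorn \cite{MS}]\label{thm:MS}
Let $(A_b)_b$ be a tame family of subsets of $\R^m$, let $(b_\nu)$ be a sequence of parameters, and fix an ultrafilter on $\mathbb N$. Then the set of all $z\in\R^m$ for which $\{\nu\mid z\in A_{b_\nu}\}$ belongs to the ultrafilter is tame.
\end{theorem}

\begin{theorem}[Fefferman--Shvartsman {\cite[Theorem 1.1]{FS}}]\label{thm:FS}
Assign a nonempty compact convex set $Q_i\subset\R^n$ to each point $i$ of a metric space. Suppose that on every subset of at most $2^n$ points there is a $\Lambda$-Lipschitz selection $i\mapsto\xi_i\in Q_i$. Then there is a $C\Lambda$-Lipschitz selection on the whole space, where $C$ depends only on $n$.
\end{theorem}

\begin{theorem}[Thom stratification \cite{Loi}]\label{thm:Thom}
Let $\Psi$ be tame and $C^1$. Then $N_\Psi$ has a finite partition into tame $C^1$ manifolds, called strata, with the following property. If $\bV_j\in\St$ converges to a point $\UU$ of a stratum $\mathcal M$, and real multiples of $\nabla_{\St}\Psi(\bV_j)$ converge to $w$, then $w\perp T_{\UU}\mathcal M$.
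\end{theorem}

This is Thom's condition $(a_\Psi)$ for a stratification of $\St$ compatible with $N_\Psi$. Indeed, $\nabla_{\St}\Psi(\bV_j)$ is orthogonal to the kernel of $d\Psi$ on the stratum of $\bV_j$. The condition says that every limit of these kernels contains the kernel at $\UU$, which is $T_{\UU}\mathcal M$.

\section{Explicit Steps for a Time-Dependent Tame Objective}\label{sec:abstract}

In this section we prove a convergence theorem that involves neither convexity nor the Stiefel manifold. Below, $f$ is to be read as the value of an objective at the point $x$ and time $s$, and $(g,\omega)$ as a generalized gradient.

\begin{definition}
A \emph{gradient relation} is a tame set $\Gamma$ of points $P=(x,s,f,g,\omega)$ in $\R^n\times[1,\infty)\times\R\times\R^n\times\R$ on which $x$ is bounded, such that along every tame curve in $\Gamma$
\[
\dot f=\inner g{\dot x}+\omega\dot s\qquad\text{at all but finitely many parameters.}
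\]
\end{definition}

\begin{theorem}\label{thm:abstract}
Let $\Gamma$ be a gradient relation, $h_k\asymp1/k$ and $\eps\in(0,1/2)$. Suppose that, for large $k$, the points $P_k=(x_k,k,f_k,g_k,\omega_k)$ lie in $\Gamma$ and satisfy
\begin{align}
\norm{x_{k+1}-x_k+h_kg_k}&\le C\norm{x_{k+1}-x_k}^2,\tag{A1}\label{A1}\\
f_{k+1}-f_k+\norm{x_{k+1}-x_k}^2/(2h_k)&\le Ck^{-2\eps},\tag{A2}\label{A2}\\
|f_k|&\le Ck^{1-2\eps}.\tag{A3}\label{A3}
\end{align}
Then there are $x^*$, $\alpha>0$ and a tame function $\theta$ such that, for large $k$ and all $l\ge k$,
\[
\norm{x_k-x^*}\le C(\log k)^{-\alpha},\qquad|f_k-\theta(k)|\le C,\qquad\norm{x_l-x_k}^2\le C(l-k)/k .
\]
\end{theorem}

If $\theta(s)=O(s^{1-2\eps})$ is tame, then replacing $(f,\omega)$ by $(f-\theta(s),\omega-\theta'(s))$ for large $s$ preserves all hypotheses, by \eqref{eq:germ}. We call this a \emph{shift} by $\theta$.

The errors in \eqref{A2} are not summable. The main task, done in Proposition~\ref{prop:energy}, is to show that they do not accumulate.

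\subsection{Variations of finitely many points}

A \emph{tuple} is a list of $2^n$ points $(x_i,s_i,f_i,g_i,\omega_i)\in\Gamma$, with repetitions allowed. A \emph{variation} of it is a list of vectors $(\xi_i,\eta_i,\zeta_i)\in\R^n\times\R\times\R$ with
\[
\zeta_i=\inner{g_i}{\xi_i}+\omega_i\eta_i .
\]
Along a tame curve of tuples, $(\dot x_i,\dot s_i,\dot f_i)$ is a variation at all but finitely many parameters. A variation is \emph{$\Lambda$-Lipschitz at time $s$} if, for all $i,j$,
\[
\norm{\xi_i-\xi_j}\le\Lambda\norm{x_i-x_j},\qquad|\eta_i-\eta_j|\le\Lambda|s_i-s_j|,\qquad|\eta_i|\le\Lambda|s_i-s|.
\]

\begin{definition}
A vector $(v,\zeta)\in\R^n\times\R$ is \emph{$\Lambda$-liftable at $(x,s,f)$} if every tuple has a variation that is $\Lambda$-Lipschitz at time $s$ and satisfies
\[
\norm{\xi_i-v}\le\Lambda\norm{x_i-x},\qquad|\zeta_i-\zeta|\le\Lambda|f_i-f|.
\]
A pair $(s,f)$ is \emph{$(\Lambda,\mu)$-regular} if every tuple has a variation that is $\Lambda$-Lipschitz at time $s$ and satisfies
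\[
\norm{\xi_i}\le\mu,\qquad|\zeta_i-1|\le\Lambda|f_i-f|.
\]
\end{definition}

Both are tame conditions, because tuples have a fixed length.

\begin{lemma}\label{lem:var}
\begin{enumerate}[label=(\roman*)]
\item For a tame family of $C^1$ curves $u\mapsto(x(u),f(u))$ in $\R^{n+1}$ there is $C$ with the following property. For each curve and all $s,\Lambda$, the set of $u$ at which $(\dot x,\dot f)$ is not $\Lambda$-liftable at $(x,s,f)$ has measure at most $C/\Lambda$.
\item There are $C$ and finitely many tame functions $\theta_i$ such that, for large $s$, the pair $(s,f)$ is $(C/d,C/d)$-regular whenever $d=\min_i|f-\theta_i(s)|>0$.
\item There are $C,\delta',f_*>0$ and $\vartheta\in(1/2,1)$ such that, for large $s$, the pair $(s,f)$ is $(C/f,f^{-\vartheta})$-regular whenever $s^{-\delta'}\le f\le f_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Wherever liftability fails, choose a tuple that witnesses the failure, tamely in $u$ and all parameters. Apply Lemma~\ref{lem:log} to the coordinates of $x_i-x_j$, $x_i-x$, $s_i-s_j$, $s_i-s$ and $f_i-f$, as functions of $u$. Outside a set of measure $C/\Lambda$, the derivative of the tuple is a variation satisfying all the required inequalities. This cannot happen at a witness.

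(ii) Let $\Lambda^*(s,f)\in[0,\infty]$ be the infimum of the $\Lambda$ for which $(s,f)$ is $(\Lambda,\Lambda)$-regular. Argue as in (i) with $u=f$, using also the bound $\int\norm{\partial_fx_i}\,df\le C$ from Lemma~\ref{lem:log}. This shows that $\{f\mid\Lambda^*(s,f)>\Lambda\}$ has measure at most $C/\Lambda$. By cell decomposition there is a nonempty finite list of tame $\theta_i$ such that, for large $s$, $\Lambda^*(s,\cdot)$ is monotone on each interval into which the $\theta_i(s)$ cut $\R$. Thus $\Lambda^*(s,\cdot)\ge\Lambda^*(s,f)$ on an interval of length $d$, and $\Lambda^*(s,f)\le C/d$.

(iii) For $A,f>0$ put
\[
\mu_A(s,f)=\min\bigl\{1/f,\ \inf\{\mu\mid(s,f)\text{ is $(A/f,\mu)$-regular}\}\bigr\}.
\]
Where $\mu_A>0$, choose tamely in $(A,s,f)$ a tuple witnessing that $(s,f)$ is not $(A/f,\mu_A/2)$-regular. Let $\Lambda_A(s,f)$ be the least $\Lambda\in[0,\infty]$ for which its derivative in $f$ is $\Lambda$-Lipschitz at time $s$ and satisfies $|\zeta_i-1|\le\Lambda|f_i-f|$. Put $\Lambda_A=0$ where this derivative is undefined or is not a variation. By Lemma~\ref{lem:log}, $\{f\mid\Lambda_A>\Lambda\}$ has measure at most $C_0/\Lambda$, with $C_0$ independent of $A$ and $s$.

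Fix $A=2C_0$. As in (ii), $\Lambda_A(s,f)\le C_0/d$ for large $s$, where $d$ is the distance from $f$ to the values of finitely many tame functions of $s$. Each of these either decays like a power or stays away from zero. Hence $d\ge f/2$, and so $\Lambda_A\le A/f$, on a range $s^{-\delta'}\le f\le f_*$. By the choice of the tuple, $\mu_A\le2\max_i\norm{\partial_fx_i}$ at almost every $f$ in this range where $\mu_A>0$. The integral of $\mu_A(s,\cdot)$ over the range is therefore bounded uniformly in $s$.

By Fatou's lemma, the tame function $\lim_{s\to\infty}\mu_A(s,f)$ is integrable on $(0,f_*)$. So it is less than $f^{-\vartheta}$ for some $\vartheta\in(1/2,1)$ and all small $f$. The time beyond which $\mu_A(s,f)<f^{-\vartheta}$ is a finite tame function of $f$, hence less than a power of $1/f$ for small $f$. Since $f^{-\vartheta}<1/f$, the claim follows after decreasing $\delta'$ and $f_*$.
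\end{proof}

The next lemma bounds the speed at which the relation moves.

\begin{lemma}\label{lem:time}
There is $C_1$ such that, for large $s$ and all $Y\ge1$, every tuple with $s_i\in[s,2s]$ and $|f_i|\le Y$ has a variation with
\begin{equation}\label{eq:drift}
\eta_i=s,\quad\norm{\xi_i}\le\sqrt\chi,\quad|\zeta_i|\le\chi,\quad
\norm{\xi_i-\xi_j}\le s^{\eps/2}\norm{x_i-x_j}+\sqrt\chi\,\frac{|s_i-s_j|}s,
\end{equation}
where $\chi=C_1Y$. For fixed $Y$ there is $\delta>0$ such that $\chi=s^{-\delta}$ can be used for large $s$.
\end{lemma}

\begin{proof}
For a tuple with $s_i\in[s,2s]$, let $\chi^*\in[0,\infty]$ be the infimum of the $\chi$ for which \eqref{eq:drift} can be met. Consider a tame curve of such tuples, parametrized by $s\to\infty$. Then $\dot s_i$ has a limit in $[1,2]$, and $(s/\dot s_i)(\dot x_i,\dot s_i,\dot f_i)$ is a variation with $\eta_i=s$. Apply \eqref{eq:germ} to $x_i$, $f_i$, $x_i-x_j$ and $s_i-s_j$. For some $\delta>0$ we get $\xi_i=O(s^{-\delta})$, $\zeta_i=O(|f_i|)$ and
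\[
\norm{\xi_i-\xi_j}\le C\norm{x_i-x_j}+Cs^{-\delta}|s_i-s_j|/s .
\]
If the $f_i$ are bounded, also $\zeta_i=O(s^{-\delta})$. So $\chi^*/(1+\max_i|f_i|)$ is bounded along the curve, and it decays like a power if the $f_i$ are bounded.

Now choose the curve so that this quotient is at least half of the smaller of $s$ and its supremum over all tuples with $s_i\in[s,2s]$. This gives the first claim. For the second, restrict the supremum to tuples with $|f_i|\le Y$.
\end{proof}

\subsection{An energy inequality}

A \emph{window} is an interval of integers $W=[k,l]$ with $k<l$ and $k$ large. We write $\Delta_W$, or just $\Delta$, for increments from $k$ to $l$, and put
\[
\tau(W)=\sum_{j=k}^{l-1}h_j,\qquad\E(W)=\Delta_Wf+\frac{\norm{\Delta_Wx}^2}{2\tau(W)} .
\]
By the Cauchy--Schwarz inequality, $\E$ is subadditive over adjacent windows. We call $W$ \emph{short} if, for some $Y\ge1$,
\[
l-k\le k^{1-\eps/2},\qquad|f_j|\le Y\ \text{ on }W,\qquad(l-k)Y\le k .
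\]
Then $\tau(W)\asymp(l-k)/k$. A \emph{drift bound} for $W$ is a number $\chi\in(0,C_1Y]$ such that, for every subwindow $[k',l']$, every tuple taken from $P_{k'},\dots,P_{l'}$ has a variation satisfying \eqref{eq:drift} with $s=k'$. By Lemma~\ref{lem:time}, $C_1Y$ is a drift bound, and so is $k^{-\delta}$ if the sequence $(f_j)$ is bounded. Subwindows inherit shortness and drift bounds.

\begin{lemma}\label{lem:mom}
Let $W$ be a short window that starts at $s$, with drift bound $\chi$ and $\tau_0=\tau(W)$. Let $I=[k,l]\subset W$ and $\tau=\tau(I)$. Let $B\ge0$ satisfy $\E(J)\le B\tau(J)^\eps$ for all $J\subset I$. Suppose that, for some $(v,\zeta)$ and $\Lambda>0$, $\mu,\kappa\ge0$, every tuple taken from $P_k,\dots,P_l$ has a variation that is $\Lambda$-Lipschitz at time $s$ and satisfies
\[
\norm{\xi_i-v}\le\mu+\Lambda\norm{x_i-x_k},\qquad|\zeta_i-\zeta|\le\kappa+\Lambda|f_i-f_k|.
\]
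Then, with $C$ depending only on the data of Theorem~\ref{thm:abstract},
\[
|\inner v{\Delta_Ix}+\zeta\tau|\le(\mu+C\Lambda\tau_0\sqrt\chi)\norm{\Delta_Ix}+\kappa\tau+C(\Lambda+\norm v+\mu)\,\tau\,\bigl(B\tau^\eps+|\Delta_If|+\chi\tau_0\bigr).
\]
\end{lemma}

\begin{proof}
Given a tuple, subtract from the $i$th vector of the assumed variation $\eta_i/s$ times the $i$th vector of a variation satisfying \eqref{eq:drift}. The result is a variation with zero time components. We have $|\eta_i|/s\le\Lambda\min\{s^{-\eps/2},C\tau_0\}$. Hence its space components are $2\Lambda$-Lipschitz for the metric $\norm{x_i-x_j}+\sqrt\chi\,|i-j|/s$ on $I$, and they lie in the compact convex sets $Q_i\subset\R^n$ defined by
\[
\norm{\xi-v}\le\mu+\Lambda\norm{x_i-x_k}+C\Lambda\tau_0\sqrt\chi,\qquad
|\inner{g_i}\xi-\zeta|\le\kappa+\Lambda|f_i-f_k|+C\Lambda\tau_0\chi .
\]
Theorem~\ref{thm:FS} gives a $C\Lambda$-Lipschitz selection $\xi_i\in Q_i$ on all of $I$. Since $x$ and $\tau_0\sqrt\chi$ are bounded, $\norm{\xi_i}\le C(\Lambda+\norm v+\mu)$.

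Let $\mathcal P_0=\{I\}$. Obtain $\mathcal P_{m+1}$ by splitting, as evenly as possible, each window of $\mathcal P_m$ that has more than one step. Stop at the partition $\mathcal P_{\bar m}$ into single steps. Then $\mathcal P_m$ has at most $2^m$ members $J$, each with $\tau(J)\le C2^{-m}\tau$. Put $F=B\tau^\eps+|\Delta_If|$. By hypothesis,
\[
0\le\norm{\Delta_Jx}^2\le2\tau(J)\bigl(B\tau(J)^\eps-\Delta_Jf\bigr).
\]
Bound the factor $\tau(J)$ and sum. The increments of $f$ telescope, so
\begin{equation}\label{eq:quad}
\sum_{J\in\mathcal P_m}\norm{\Delta_Jx}^2\le C2^{-m\eps}\tau F .
\end{equation}
Let $S_m=\sum_{J\in\mathcal P_m}\inner{\xi_{\min J}}{\Delta_Jx}$. Splitting $[i,i'']$ at $i'$ changes this sum by $\inner{\xi_{i'}-\xi_i}{x_{i''}-x_{i'}}$. Thus
\[
|S_{m+1}-S_m|\le C\Lambda\sum_{J\in\mathcal P_{m+1}}\bigl(\norm{\Delta_Jx}^2+\chi\tau(J)^2\bigr),
\qquad\text{and so}\qquad|S_{\bar m}-S_0|\le C\Lambda\tau(F+\chi\tau).
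\]
The definition of $Q_k$ gives $|S_0-\inner v{\Delta_Ix}|\le(\mu+C\Lambda\tau_0\sqrt\chi)\norm{\Delta_Ix}$. Next, $f_i-f_k\le B\tau^\eps$ and $f_l-f_i\le B\tau^\eps$ imply $|f_i-f_k|\le F$ on $I$. Hence \eqref{A1}, the definition of $Q_i$ and \eqref{eq:quad} give
\[
|S_{\bar m}+\zeta\tau|\le\tau(\kappa+\Lambda F+C\Lambda\tau_0\chi)+C(\Lambda+\norm v+\mu)\tau F .
\]
Adding the three estimates proves the lemma.
\end{proof}

\begin{proposition}[Energy inequality]\label{prop:energy}
There is $C$ such that every short window $W=[k,l]$ with $k$ large and drift bound $\chi$ satisfies
\[
\E(J)\le C\bigl(k^{-\eps}+\chi\tau(W)^{1-\eps}\bigr)\,\tau(J)^\eps\qquad\text{for all }J\subset W.
\]
In particular, $\E(J)\le C(k^{-\eps}+\chi\tau(W))$.
\end{proposition}

\begin{proof}
Suppose not. Then there are short windows $W=[k,l]$, indexed by $\nu\in\mathbb N$, such that $k\to\infty$ and
\begin{equation}\label{eq:blow}
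\frac B{k^{-\eps}+\chi\tau^{1-\eps}}\to\infty,\qquad\text{where }\tau=\tau(W),\quad B=\max_{J\subset W}\frac{\E(J)}{\tau(J)^\eps}.
\end{equation}
We suppress the index $\nu$. Replacing $W$ by a maximizing subwindow preserves \eqref{eq:blow}, so we may assume $\E(W)=B\tau^\eps$. Subadditivity and \eqref{A2} give $B\le C(l-k)^{1-\eps}k^{-\eps}$. Hence $l-k\to\infty$.

\emph{Step 1: rescaling.} Put $H=B\tau^\eps+\norm{\Delta_Wx}^2/\tau$ and $\varrho=\sqrt{H\tau}$. Then $\chi\tau/H\to0$ by \eqref{eq:blow}, and $\varrho^2\le2Y\tau+\frac32\norm{\Delta_Wx}^2$ is bounded. For $j\in W$ let
\[
\bar x_j=\frac{x_j-x_k}\varrho,\qquad\bar f_j=\frac{f_j-f_k}H,\qquad t_j=\frac1\tau\sum_{i=k}^{j-1}h_i,\qquad w=\bar x_l .
\]
With $b=B\tau^\eps/H$ we have $b+\norm w^2=1$ and $\bar f_l=b-\norm w^2/2$. On every subwindow,
\begin{equation}\label{eq:resc}
\Delta\bar f+\norm{\Delta\bar x}^2/(2\Delta t)\le(\Delta t)^\eps .
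\end{equation}
This gives $-3/2\le\bar f_j\le1$, and then $\norm{\Delta\bar x}^2\le7\Delta t$. Define
\[
\psi_j=\bar f_j+\inner w{\bar x_j}-t_j/3 .
\]
Then $\psi_k=0$ and $\psi_l\ge1/6$. Since $\inner w{\Delta\bar x}\le\norm{\Delta\bar x}^2/(2\Delta t)+\Delta t/2$, inequality \eqref{eq:resc} gives $\Delta\psi\le2(\Delta t)^\eps$ on every subwindow.

\emph{Step 2: first passage points.} Fix a nonprincipal ultrafilter and take all limits in $\nu$ along it. We write $w$ also for the limit of $w$. For $q\in(0,1/6)$ let $j(q)$ be the first index with $\psi_j\ge q$. Single steps have $\Delta t\to0$, so $\psi_{j(q)}\to q$. Let $Z(q)=(\bar x(q),\bar f(q))$ and $T(q)$ be the limits of $(\bar x_j,\bar f_j)$ and $t_j$ at $j=j(q)$. The increments between two levels $q<q'$ satisfy
\begin{equation}\label{eq:levels}
0<q'-q=\Delta\bar f+\inner w{\Delta\bar x}-\Delta T/3\le2(\Delta T)^\eps,\qquad\norm{\Delta\bar x}^2\le7\Delta T .
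\end{equation}
So $T$ is strictly increasing, $Z$ is injective, and $Z$ is continuous wherever $T$ is.

\emph{Step 3: a partition with liftable tangent vectors.} For $z=(\bar x,\bar f)\in\R^{n+1}$, let $\mathcal G_z$ consist of the vectors $(v,\zeta)$ with the following property: for some $\Lambda$ and all $\nu$ in a member of the ultrafilter, $(\varrho v,H\zeta)$ is $\Lambda$-liftable at $(x_k+\varrho\bar x,\,k,\,f_k+H\bar f)$. Variations can be added and scaled, so $\mathcal G_z$ is a linear space. By Theorem~\ref{thm:MS}, applied in the variables $(z,v,\zeta,\Lambda)$, the family $(\mathcal G_z)_z$ is tame.

Let $z(u)$ be a tame $C^1$ curve on a compact interval. Its rescaled copies lie in one tame family. By Lemma~\ref{lem:var}(i), the parameters at which $\Lambda$-liftability of the velocity fails lie in a bounded number of intervals of total length at most $C/\Lambda$, uniformly in $\nu$. Take limits of the endpoints and then let $\Lambda\to\infty$. This gives $\dot z(u)\in\mathcal G_{z(u)}$ for almost every $u$.

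Apply this to the coordinate lines of a tame chart of a $C^1$ cell $\mathcal M$. By Fubini's theorem, the tame set $\{z\in\mathcal M\mid T_z\mathcal M\not\subset\mathcal G_z\}$ is null in $\mathcal M$, so it has smaller dimension. Remove its closure from $\mathcal M$, decompose the removed part into cells, and repeat. Starting from $\R^{n+1}$, we obtain a finite partition of $\R^{n+1}$ into $C^1$ submanifolds $\mathcal M$ with $T_z\mathcal M\subset\mathcal G_z$ for all $z\in\mathcal M$.

\emph{Step 4: the contradiction.} One of these manifolds, $\mathcal M$, contains $Z(q)$ for uncountably many $q$. Among these levels choose a continuity point $q$ of $T$ that is the limit of other such levels $q'\downarrow q$. Let $\Delta$ denote increments from $q$ to $q'$, and put $r=\norm{\Delta Z}>0$. Then $r\to0$ and $\Delta T\to0$, and $\Delta T/r$ is bounded by \eqref{eq:levels}. Along a subsequence,
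\[
\Delta Z/r\to(v,\zeta)\in T_{Z(q)}\mathcal M,\qquad\norm v^2+\zeta^2=1,\qquad\Delta T/r\to t\ge0 .
\]
Since $(v,\zeta)\in\mathcal G_{Z(q)}$, Lemma~\ref{lem:mom} applies to $I=[j(q),j(q')]$ and the vector $(\varrho v,H\zeta)$. Here $\Lambda$ is independent of $q'$ and $\nu$, while $\mu=o(\varrho)$ and $\kappa=o(H)$ because $(\bar x_{j(q)},\bar f_{j(q)})\to Z(q)$. Divide its conclusion by $\varrho^2=H\tau$ and take the limit in $\nu$. As $\varrho$ is bounded and $\chi\tau/H\to0$, we get
\begin{equation}\label{eq:limmom}
|\inner v{\Delta\bar x}+\zeta\Delta T|\le C\Delta T\bigl((\Delta T)^\eps+|\Delta\bar f|\bigr)=o(\Delta T)\qquad\text{as }q'\downarrow q .
\end{equation}
Division by $r$ gives $\norm v^2+\zeta t=0$. If $t=0$, then $v=0$ and $|\zeta|=1$, which contradicts \eqref{eq:limmom}. If $t>0$, then \eqref{eq:levels} and $\norm w\le1$ give
\[
0\le\zeta+\inner wv-\frac t3\le-\frac{\norm v^2}t+\norm v-\frac t3\le\frac t4-\frac t3<0,
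\]
which is again impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:abstract}}

For $0\le r\le1-2\eps$, an \emph{$r$-grid} starts at a large integer and passes from $k$ to $k+\lfloor k^{1-r-\eps/2}\rfloor$. Its windows have $\tau\asymp k^{-r-\eps/2}$, and these lengths have an infinite sum. If $f_k=O(k^r)$, the windows are short. If $(k,f_k)$ is $(\Lambda,\mu)$-regular with $\mu\le C\Lambda$, then Proposition~\ref{prop:energy} and Lemma~\ref{lem:mom} with $(v,\zeta)=(0,1)$ give, on the window starting at $k$,
\begin{equation}\label{eq:move}
\tau\le(\mu+C\Lambda\tau\sqrt\chi)\norm{\Delta x}+C\Lambda\tau\bigl(k^{-\eps}+\chi\tau+|\Delta f|\bigr).
\end{equation}

\emph{Step 1: after a shift, $(f_k)$ is bounded.} Suppose $|f_k|\le Ak^r$ for large $k$, with $0<r\le1-2\eps$, and put $r'=\max\{0,r-\eps/4\}$. We find a tame $\theta=O(s^r)$ with $f_k-\theta(k)=O(k^{r'})$. Starting from \eqref{A3}, finitely many repetitions then prove the claim.

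Take the functions $\theta_i$ of Lemma~\ref{lem:var}(ii) together with $\pm2As^r$. Discard those that are not $O(s^r)$, since they are eventually not the nearest to $f_k$. Of the rest, keep one from each class modulo $O(s^{r'})$. Number them increasingly, so that $(\theta_{i+1}-\theta_i)/s^{r'}\to\infty$, and let $d_k=\min_i|f_k-\theta_i(k)|$. If $M$ is large and $d_k\ge Mk^{r'}$, then $(k,f_k)$ is $(C/d_k,C/d_k)$-regular. In this step, $c$ and $C$ do not depend on $M$.

Use an $r$-grid, with $\chi=Ck^r$, so that $\chi\tau\to0$. Each $\theta_i$ varies by $o(1)$ over a window. By Proposition~\ref{prop:energy},
\begin{equation}\label{eq:norise}
\text{within a window, each sequence $f_j-\theta_i(j)$ can increase by at most $o(1)$.}
\end{equation}
Let $k$ be a grid point with $d=d_k\ge Mk^{r'}$, and let $y_j=f_j-\theta_i(j)$, where $i$ is such that $|y_k|=d$. By \eqref{eq:move},
\[
d\tau\le C\norm{\Delta x}+C\tau(1+|\Delta y|).
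\]
So there is $c\in(0,1/2)$ such that, for large $M$, either $|\Delta y|\ge cd$, or $|\Delta y|<cd$ and $\norm{\Delta x}\ge cd\tau$. In the first case $\Delta y\le-cd$ by \eqref{eq:norise}. In the second case $|y_j|\le2d$ on the window, by \eqref{eq:norise}. Proposition~\ref{prop:energy}, applied after the shift by $\theta_i$ and with a drift bound of order $d$, then yields
\[
\Delta y\le-\tfrac12c^2d^2\tau+C(k^{-\eps}+d\tau).
\]
Here $k^{-\eps}=o(d\tau)$ by the choice of $r'$. Thus, given any $M'$, we can fix $M$ so that in both cases
\begin{equation}\label{eq:fall}
\Delta y\le-M'd_k\tau\qquad\text{at all large grid points with }d_k\ge Mk^{r'}.
\end{equation}
By \eqref{eq:germ}, the functions $s^{r'}$ and $\theta_{i+1}-\theta_i$ change by a factor $1+O(\tau)$ over a window. We take $M'$ large compared with the implied constants.

Consider $z^i_k=(f_k-\theta_i(k))/k^{r'}$ on the grid. When $M\le|z_k^i|\le M+1$, the function $\theta_i$ is the nearest one, and $z^i$ decreases by \eqref{eq:fall}. Together with \eqref{eq:norise}, this shows that each of the conditions $z^i\le-M$ and $z^i\le M+1$ persists once it holds at a large grid point. Hence $z^i$ is bounded, or eventually at most $-M$, or eventually at least $M$. If some $z^i$ is bounded on the grid, then it is bounded at all indices by \eqref{eq:norise}, and we take $\theta=\theta_i$.

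Otherwise, at all large grid points, $d_k\ge Mk^{r'}$ and $f_k$ lies in one fixed gap $(\theta_i,\theta_{i+1})$. Let $\pi_k\in(0,1)$ be its relative position there. While $\pi_k>1/2$, inequality \eqref{eq:fall} multiplies $1-\pi_k$ by at least $1+\tau$ per window, so $\pi_k\le1/2$ at some point. From then on $\pi_k$ decreases, and $d_k$ is multiplied by at most $1-\tau$ per window. Thus $d_k\to0$, contradicting $d_k\ge M$.

\emph{Step 2: the values converge.} Now $(f_k)$ is bounded. Use a $0$-grid, with $\chi=k^{-\delta}$ and $0<\delta\le\eps/2$. Proposition~\ref{prop:energy} gives
\begin{equation}\label{eq:final}
\E(J)\le Ck^{-\delta}\tau\qquad\text{for every subwindow $J$ of the grid window starting at $k$.}
\end{equation}
The right-hand sides have a bounded sum, wherever the grid starts. By subadditivity, $\E([k,l])\le C$ for large $k$ and all $l>k$. Hence $\norm{x_l-x_k}^2\le C(l-k)/k$.

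Fix one grid. By \eqref{eq:final}, $f_k$ converges along it. After a constant shift, the limit is $0$.

\emph{Step 3: the points converge.} Take $\vartheta$ and $\delta'<\delta$ from Lemma~\ref{lem:var}(iii). At a large grid point with $f_k\ge k^{-\delta'}$, use \eqref{eq:move} with $\Lambda=C/f_k$ and $\mu=f_k^{-\vartheta}$. Since $\Lambda k^{-\delta}\to0$ and $\tau=O(k^{-\delta})$, either $|\Delta f|\ge cf_k$ or $\norm{\Delta x}\ge cf_k^\vartheta\tau$. In both cases \eqref{eq:final} gives
\[
\Delta f\le-cf_k^{2\vartheta}\tau+Ck^{-\delta}\tau .
\]
Put $E_k=f_k+k^{-\delta'}$. The added term falls by at least $ck^{-\delta'}\tau$ per window, which dominates $Ck^{-\delta}\tau$. So $E_k$ eventually decreases to $0$ along the grid, and
\[
-\Delta E\ge\norm{\Delta x}^2/(2\tau),\qquad-\Delta E\ge cE_k^{2\vartheta}\tau .
\]
If $f_k<k^{-\delta'}$, the second inequality holds because $E_k^{2\vartheta}\le2k^{-\delta'}$.

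The second inequality gives $\Delta(E^{1-2\vartheta})\ge c\tau$, so $E_k=O((\log k)^{-1/(2\vartheta-1)})$. The geometric mean of the two gives
\[
\norm{\Delta x}\le-CE_k^{-\vartheta}\Delta E\le-C\Delta(E^{1-\vartheta}).
\]
Hence $x_k$ converges along the grid to some $x^*$, with $\norm{x_k-x^*}\le CE_k^{1-\vartheta}$. Inside a window, $\norm{x_j-x_k}^2\le Ck^{-\eps/2}$ by Step 2. This proves the theorem, with $\alpha=(1-\vartheta)/(2\vartheta-1)$ and $\theta$ the sum of the shifts.\qed

\section{The Numerical Scheme}

Throughout this section, $\phi$ and $\Psi$ are tame and as in Problem~\ref{prob}. The sequence $(\UU^k)$ is generated by \eqref{eq:iter} and \eqref{eq:schedule}, with arbitrary $\UU^1\in\St$ and arbitrary subgradients.

\subsection{The method as a time-dependent scheme}

\begin{lemma}\label{lem:apply}
Theorem~\ref{thm:abstract} applies with $x_k=\UU^k$ and $f_k=k^{1-a}\Omega_k(\UU^k)$.
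\end{lemma}

\begin{proof}
Let $F(\UU,s)=s^{1-a}\Omega_s(\UU)$, and let $\Gamma$ consist of the points
\[
\bigl(\UU,\ s,\ F(\UU,s),\ s^{1-a}v,\ \partial_sF(\UU,s)\bigr),\qquad\UU\in\St,\quad s\ge1,\quad v\in\partial_{\St}\Omega_s(\UU).
\]
This set is tame. Wherever a curve $\UU(u)$ in $\St$ and $\phi(\UU(u))$ are both differentiable, convexity gives $\frac d{du}\phi(\UU)=\inner g{\dot\UU}$ for every subgradient $g$. Since $\dot\UU$ is tangent to $\St$, the set $\Gamma$ is a gradient relation.

Put $g_k=k^{1-a}v_k$, $h_k=k^{a-1}\gamma_k$ and $2\eps=\min\{2a-1,a-p\}$. Then \eqref{A3} is clear. Since $\gamma_k\norm{v_k}\le C\gamma_k\beta_k\to0$, \eqref{eq:retr} gives \eqref{A1}. Next, $\norm{\UU^{k+1}-\UU^k}\le\gamma_k\norm{v_k}$ and $\norm{v_k-\beta_k\nabla_{\St}\Psi(\UU^k)}\le L$. The Lipschitz continuity of $\phi$ and $\nabla\Psi$, with \eqref{eq:retr}, therefore gives for large $k$
\[
\Omega_k(\UU^{k+1})-\Omega_k(\UU^k)+\frac{\norm{\UU^{k+1}-\UU^k}^2}{2\gamma_k}
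\le2L\gamma_k\norm{v_k}-\bigl(\tfrac12-C\gamma_k\beta_k\bigr)\gamma_k\norm{v_k}^2\le C\gamma_k .
\]
Multiplying by $k^{1-a}$ and using $\partial_sF=O(s^{p-a})$ proves \eqref{A2}.
\end{proof}

\subsection{Convergence Analysis}

Fix $\lambda\in(0,1/L_0)$. As in \cite{ELS}, we measure stationarity through proximal points:
\[
\hat\UU^k\in\argmin_{\bV\in\St}\Bigl\{\Omega_k(\bV)+\frac{\beta_k}{2\lambda}\norm{\bV-\UU^k}^2\Bigr\},\qquad
\Theta_k=\frac{\beta_k}\lambda\norm{\hat\UU^k-\UU^k}.
\]
The optimality condition provides $\hat g^k\in\partial_{\St}\phi(\hat\UU^k)$ with
\begin{equation}\label{eq:opt}
\norm{\hat g^k+\beta_k\nabla_{\St}\Psi(\hat\UU^k)}\le\Theta_k,\qquad\text{and so}\qquad\beta_k\norm{\nabla_{\St}\Psi(\hat\UU^k)}\le L+\Theta_k .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\phi$ and $\Psi$ in Problem~\ref{prob} be tame, and let $(\UU^k)$ be generated by \eqref{eq:iter} under \eqref{eq:schedule}, from any starting point.
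\begin{enumerate}[label=(\roman*)]
\item The whole sequences $(\UU^k)$ and $(\hat\UU^k)$ converge to one point $\UU^*\in N_\Psi$. Moreover, $\norm{\UU^k-\UU^*}=O((\log k)^{-\alpha})$ for some $\alpha>0$.
\item We have $\liminf_k\Theta_k=0$, and
\[
\dist\bigl(0,\partial_{\St}\Omega_k(\hat\UU^k)\bigr)\le\Theta_k=O(k^{(a+p-1)/2}).
\]
If $a+p\le1$, then $\norm{\nabla_{\St}\Psi(\UU^k)}=O(k^{-p})$.
\item The point $\UU^*$ is stationary for $\phi$ on its stratum in Theorem~\ref{thm:Thom}. In particular, unless $\UU^*$ lies in a nowhere dense subset of $N_\Psi$ that depends only on $\Psi$, the set $N_\Psi$ is a $C^1$ manifold near $\UU^*$ and $\UU^*$ is stationary for $\phi$ on it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The convergence of $(\UU^k)$ and its rate follow from Lemma~\ref{lem:apply}. By \eqref{eq:retr},
\[
\UU^{k+1}-\UU^k=-\gamma_k\beta_k\bigl(\nabla_{\St}\Psi(\UU^*)+o(1)\bigr).
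\]
As $\sum_k\gamma_k\beta_k=\infty$, we get $\UU^*\in N_\Psi$, and so $v_k=o(\beta_k)$. The minimality of $\hat\UU^k$ and \eqref{eq:subgrad} give
\begin{equation}\label{eq:angle}
\inner{v_k}{\UU^k-\hat\UU^k}\ge\tfrac12(\lambda^{-1}-L_0)\beta_k\norm{\UU^k-\hat\UU^k}^2 .
\end{equation}
Hence $\norm{\UU^k-\hat\UU^k}\le C\norm{v_k}/\beta_k\to0$.

(ii) We first prove the rate. Put $e^2=k^{a-1}/\beta_k$, $\bV=\hat\UU^k$, $d=\norm{\UU^k-\bV}$ and $m=\lceil k^{a-p}\rceil$, so that $m/k\asymp e^2\to0$. We must show $d=O(e)$.

Let $k\le j\le k+m$. Theorem~\ref{thm:abstract} gives $\norm{\UU^j-\UU^k}\le Ce$ and $\Omega_j(\UU^j)=\tilde\theta(j)+O(\beta_ke^2)$, where $\tilde\theta(s)=s^{a-1}\theta(s)$ is tame and $O(s^p)$. By \eqref{eq:germ}, both $\tilde\theta(j)$ and $\Omega_j(\bV)$ vary by $O(\beta_km/k)=O(\beta_ke^2)$ over this range. Thus
\[
\Omega_j(\UU^j)-\Omega_j(\bV)\ge\frac{\beta_k}{2\lambda}d^2-C\beta_ke^2 .
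\]
Suppose $d/e\to\infty$ along a subsequence. Then $\norm{\UU^j-\bV}=(1+o(1))d$ uniformly in $j$, and \eqref{eq:subgrad} gives $\inner{v_j}{\UU^j-\bV}\ge c\beta_kd^2$. By \eqref{eq:opt} and the Lipschitz continuity of $\nabla_{\St}\Psi$, we have $\norm{v_j}\le C(1+\beta_kd)$. Since $\gamma_k=O(\beta_ke^2)$ and $\gamma_k\beta_k\to0$, it follows that $\gamma_j\norm{v_j}^2=o(\beta_kd^2)$. Applying \eqref{eq:nonexp} $m$ times yields
\[
\norm{\UU^{k+m}-\bV}^2\le d^2-cm\gamma_k\beta_kd^2\le(1-c)d^2,
\]
a contradiction. This proves the bound on $\Theta_k$. The bound on $\nabla_{\St}\Psi(\UU^k)$ follows from \eqref{eq:opt}.

For the limit inferior, normalize $\Psi(\UU^*)=0$. The \L{}ojasiewicz inequality \cite{Kur} states that $|\Psi|^{\vartheta}\le C\norm{\nabla_{\St}\Psi}$ near $\UU^*$ for some $\vartheta\in(0,1)$. With (i) and \eqref{eq:opt}, it gives $\beta_k\Psi(\hat\UU^k)=o(1+\Theta_k)$. Let $M_k$ be the minimal value in the definition of $\hat\UU^k$. Use $\hat\UU^k$ as a competitor for $M_{k+1}$, and apply \eqref{eq:nonexp}, \eqref{eq:angle} and $\norm{v_k}\le C(1+\Theta_k)$. This gives
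\[
M_{k+1}\le M_k-c\gamma_k\Theta_k^2+C\beta_k\gamma_k^2(1+\Theta_k)^2+\frac Ck\Bigl(\beta_k|\Psi(\hat\UU^k)|+\frac{\Theta_k^2}{\beta_k}\Bigr).
\]
Suppose $\liminf_k\Theta_k>0$. Since $\gamma_k\ge c/k$, we get $M_{k+1}\le M_k-c\gamma_k\Theta_k^2$ for large $k$, so $M_k\to-\infty$. But $M_k\ge-C-o(\Theta_k)$, so eventually $\Theta_k\ge|M_k|$ and $|M_{k+1}|\ge|M_k|(1+c|M_k|/k)$. Then $|M_k|$ outgrows every power of $k$, contradicting $M_k=O(\beta_k)$.

(iii) Choose a subsequence along which $\Theta_k\to0$ and $\hat g^k\to g^*$. The subdifferential of $\phi$ is bounded on $\St$ and has a closed graph, so $g^*\in\partial_{\St}\phi(\UU^*)$. By \eqref{eq:opt}, along this subsequence,
\begin{equation}\label{eq:mult}
\beta_k\nabla_{\St}\Psi(\hat\UU^k)\to-g^* .
\end{equation}
By Theorem~\ref{thm:Thom}, $g^*$ is orthogonal to the stratum at $\UU^*$. Finally, $N_\Psi$ coincides locally with a stratum at every point outside the frontiers of the strata. The frontier of a tame set is nowhere dense in its closure, so these exceptional points form a nowhere dense subset of $N_\Psi$.
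\end{proof}

The stationarity conclusion of \cite{ELS} also carries over to the limit of the whole sequence. Suppose that $\Psi$ is $C^2$, that $N_\Psi$ is a smooth manifold near $\UU^*$, and that the constant-rank condition \cite[Assumption 2]{ELS} holds along the subsequence in \eqref{eq:mult}. Then \cite[Proposition 4.10]{ELS} places $g^*$ in the range of the Riemannian Hessian of $\Psi$ at $\UU^*$, and this range is orthogonal to $T_{\UU^*}N_\Psi$.

\section{Example and Application}

\subsection{The stratum cannot be replaced by the stationary set}

The next example shows that the rank condition cannot simply be deleted from \cite[Theorem 4.12]{ELS}, even for polynomial data. A related failure for a different bilevel penalty iteration is given in \cite{YJY}.

\begin{example}\label{ex}
On the sphere $\St(3,1)$, with coordinates $(u_1,u_2,u_3)$, let
\[
\Psi=u_2^2(u_1^2+u_2^2),\qquad\phi=-2u_1-6u_2 .
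\]
Near the pole $(0,0,1)$, both $N_\Psi$ and $\argmin\Psi$ equal the great circle $\{u_2=0\}$. The pole is not stationary for $\phi$ on this circle. Nevertheless, for every schedule \eqref{eq:schedule}, the iterates converge to the pole from a nonempty open set of starting points.

To see this, regard $Q=\phi+\Psi$ as a function on $\R^2$. It has a critical point at $z^*=(1,1)$, with positive definite Hessian $\left(\begin{smallmatrix}2&4\\4&14\end{smallmatrix}\right)$. Put $z_k=\beta_k^{1/3}(u_1^k,u_2^k)$ and $\alpha_k=\gamma_k\beta_k^{1/3}$. By homogeneity, the Euclidean gradient of $\Omega_k$ at $\UU^k$ is $(\nabla Q(z_k),0)$. If $z_k$ lies in a fixed small ball around $z^*$ and $u_3^k>0$, then for large $k$ we have $u_3^{k+1}>0$ and
\[
z_{k+1}=z_k-\alpha_k\nabla Q(z_k)+O(\alpha_k\beta_k^{-2/3}+\gamma_k^2+1/k).
\]
The error is $o(\alpha_k)$ uniformly on the ball, so $\norm{z_{k+1}-z^*}\le(1-c\alpha_k)\norm{z_k-z^*}+o(\alpha_k)$. The ball is therefore invariant from some index $k_0$ on. Hence a nonempty open set of values of $\UU^{k_0}$ leads to the pole. Each step of the method is a continuous self-map of the sphere that is homotopic to the identity, so it is surjective. The preimage of that open set at time $1$ is thus open and nonempty.
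\end{example}

\subsection{Data-aware frame decompositions}

Let $\mathcal C=\{\UU\in\St\mid\UU^\top\bD^2\UU=\Sigma^2\}$ be the zero set of $\Psi$ in \eqref{eq:DFD}.

\begin{corollary}\label{cor:DFD}
For \eqref{eq:DFD}, the conclusions of Theorem~\ref{thm:main} hold for all $\Sigma$, $\bD$, $\mathbf X$ and every schedule \eqref{eq:schedule}. Suppose in addition that $R\ge2$, that $\Psi(\UU^*)=0$, and that
\begin{equation}\label{eq:sep}
\sigma_i\ne d_j\qquad\text{for all }(i,j)\notin\{(1,1),(R,K)\}.
\end{equation}
Then $\mathcal C$ is a smooth manifold, and $\UU^*$ is stationary for $\phi$ on $\mathcal C$.
\end{corollary}

The two coincidences allowed in \eqref{eq:sep} are those built into the Fan--Pall choice of $\bD$ in \cite{ELS}.

\begin{proof}
The first claim holds because the data are semialgebraic. Let $I\subset\{1,R\}$ be the set of $i$ for which $\sigma_i$ equals some $d_j$. By \eqref{eq:sep}, $\sigma_i^2$ is then a simple extreme eigenvalue of both $\Sigma^2$ and $\bD^2$. For symmetric $\bY$, the Riemannian gradient of $\bV\mapsto\inner\bY{\bV^\top\bD^2\bV}$ is
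\[
G(\bV,\bY)=2(\Id-\bV\bV^\top)\bD^2\bV\bY+\bV[\bV^\top\bD^2\bV,\bY],
\]
where $[\cdot,\cdot]$ is the commutator. The two terms are orthogonal.

Let $\UU\in\mathcal C$ and $G(\UU,\bY)=0$. Then $\bY$ commutes with $\Sigma^2$, and $(\bD^2\UU-\UU\Sigma^2)\bY=0$. So the range of $\bY$ is spanned by eigenvectors of $\Sigma^2$ whose eigenvalues are also eigenvalues of $\bD^2$. With $e_i$ the standard basis vectors, this shows
\begin{equation}\label{eq:kernel}
G(\UU,\bY)=0\quad\Longrightarrow\quad\bY\in\operatorname{span}\{e_ie_i^\top\mid i\in I\}.
\end{equation}
If $I$ is empty, $\mathcal C$ is therefore a regular level set. In general, for $\UU\in\mathcal C$ and $i\in I$, the column $\UU e_i$ attains an extreme value of the Rayleigh quotient of $\bD^2$. So it is a fixed basis vector up to sign. Deleting these columns and the corresponding rows reduces to the case of empty $I$. Thus $\mathcal C$ is a smooth manifold, and its tangent vectors $\xi$ satisfy $\xi e_i=0$ for $i\in I$.

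Along the subsequence in \eqref{eq:mult}, write $\bV_k=\hat\UU^k$ and $\beta_k\nabla_{\St}\Psi(\bV_k)=G(\bV_k,\bY_k)$ with $\bY_k$ symmetric. For $i\in I$, let $q_{ik}\to e_i$ be unit eigenvectors of $\bV_k^\top\bD^2\bV_k$. The orthogonal projections
\[
\Pi_k(\mathbf Z)=\mathbf Z-(\Id-\bV_k\bV_k^\top)\,\mathbf Z\sum_{i\in I}q_{ik}q_{ik}^\top
\]
converge to an orthogonal projection $\Pi$, and they annihilate $G(\bV_k,q_{ik}q_{ik}^\top)$. Subtract multiples of $q_{ik}q_{ik}^\top$ from $\bY_k$ to obtain $\bY_k'$ with $q_{ik}^\top\bY_k'q_{ik}=0$ for $i\in I$. Then $\Pi_kG(\bV_k,\bY_k')\to-\Pi g^*$.

The matrices $\bY_k'$ are bounded. Otherwise, normalization gives $\bY'\ne0$ with $\Pi G(\UU^*,\bY')=0$ and $e_i^\top\bY'e_i=0$ for $i\in I$. Multiplying by $(\UU^*)^\top$ gives $[\Sigma^2,\bY']=0$, so $\bY'e_i=0$ for $i\in I$. Then $G(\UU^*,\bY')=\Pi G(\UU^*,\bY')=0$, and \eqref{eq:kernel} forces $\bY'=0$.

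Hence $\Pi g^*=-\Pi G(\UU^*,\bY')$ for some symmetric $\bY'$. Every $\xi\in T_{\UU^*}\mathcal C$ satisfies $\Pi\xi=\xi$ and $\inner{G(\UU^*,\bY')}\xi=0$. Therefore $\inner{g^*}\xi=0$.
\end{proof}

\section{Conclusion}

For tame objectives and all schedules \eqref{eq:schedule}, the Riemannian penalty subgradient method converges to a single lower-level stationary point, and this point is stationary for the upper level on its stratum. The proof rests on an energy inequality for explicit steps on a moving tame objective, in which the errors of the single steps do not add up.

We have not shown that the limit minimizes $\Psi$; in Corollary~\ref{cor:DFD} this is a hypothesis. Our constants and the exponent $\alpha$ are not explicit. Conditions on $\Sigma$ and $\bD$ that force an exact decomposition in the limit, and effective bounds for \eqref{eq:DFD}, are left for future work.

\begin{thebibliography}{99}
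\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{Cao} J. Cao, R. Jiang, E. Yazdandoost Hamedani and A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. \emph{NeurIPS} 2025; arXiv:2507.23155.
\bibitem{CS} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{Cortild} D. Cortild, M. Staudigl, J. Peypouquet and C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580, 2026.
\bibitem{DaDr} A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. \emph{Ann. Inst. Fourier} 67 (2017).
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29 (2019), 207--239.
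\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{ELS} A. Ebner, D. Lorenz and M. Staudigl. Computing data-aware diagonal frame decompositions. arXiv:2610.35691, 2026.
\bibitem{FS} C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28 (2018), 1641--1705.
\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48 (1998), 769--783.
\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.} 152 (2000), 763--792.
\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
\bibitem{Li} X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu and A. M.-C. So. Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. \emph{SIAM J. Optim.} 31 (2021), 1605--1634.
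\bibitem{Loi} T. L. Loi. Thom stratifications for functions definable in o-minimal structures on $(\R,+,\cdot)$. \emph{C. R. Acad. Sci. Paris S\'er. I} 324 (1997), 1391--1394.
\bibitem{MS} D. Marker and C. Steinhorn. Definable types in o-minimal theories. \emph{J. Symbolic Logic} 59 (1994), 185--198.
\bibitem{Miller} C. Miller. Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic} 68 (1994), 79--94.
\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243 (1985).
\bibitem{Tao} M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L{}ojasiewicz framework. arXiv:2609.28306, 2026.
\bibitem{XLP} J. Xu, G. Li and T. K. Pong. Kurdyka--\L{}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.
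\bibitem{YJY} Z. Yang, R. Jiang and M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051, 2026.
\bibitem{Young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67 (1936), 251--282.
\end{thebibliography}

\end{document}
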